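\documentclass[fleqn]{article}
\usepackage{mathtools, amssymb, amsthm, geometry, enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\BR}{BR}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}

\title{On the Nash equilibria that attain the commitment value in weakly non-degenerate bimatrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
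The commitment value of a bimatrix game is the supremum of the payoffs that the leader can guarantee by committing to a mixed strategy against a best responding follower. For non-degenerate games, \citet{LM} gave a sufficient condition for this value to be a Nash equilibrium payoff, and another for it to exceed the payoff of a completely mixed equilibrium. We prove a necessary and sufficient condition under a milder hypothesis, called weak non-degeneracy: commitment is strictly better than every Nash equilibrium if and only if the supremum is not attained. The hypothesis holds in every finite two-player game form, for generic utilities of the follower and all utilities of the leader. In finite two-player extensive games with generic payoffs for both players, it follows that commitment is strictly better than every Nash equilibrium exactly when its outcome is not pure. In non-degenerate $m\times n$ games, an equilibrium that attains the commitment value has index $+1$, and there are at most $\min\{n,\lfloor(m+n)/2\rfloor\}$ such equilibria, which is sharp for $m\ge2$. Whether such an equilibrium exists can be decided in polynomial time in weakly non-degenerate games. The question is NP-complete if strategies of the leader may have one more pure best reply than non-degeneracy allows.
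\end{abstract}

\noindent\textbf{Keywords:} Bimatrix Game, Commitment Value, Nash Equilibrium, Weak Stackelberg Equilibrium, Game Form, Degeneracy\\[0.2cm]
\textbf{JEL Classification:} C72. \textbf{AMS Subject Classification:} 91A05, 91A65, 91A18.

\section{Introduction}\label{intro}
In a zero-sum game, a player neither gains nor loses by announcing his mixed strategy in advance. This is the content of the minimax theorem. In a general bimatrix game the announcement may be profitable, and a Nash equilibrium is then a doubtful prediction whenever a player is able to move first. \citet{Ro91} and \citet{DH96} proposed, for this reason, to single out the equilibria that survive the possibility of commitment. To apply their idea one needs to know when such equilibria exist and what they look like.

\Citet{SZ10} showed that the leader's equilibrium payoffs in the commitment game form an interval $[\alpha^L,\alpha^H]$, and that no Nash equilibrium of the simultaneous game pays him more than $\alpha^H$. \citet{LM} called $\alpha^L$ the \emph{commitment value} and proved two results for non-degenerate games. A pure commitment optimal strategy belongs to a Nash equilibrium, and a completely mixed equilibrium pays less than $\alpha^L$ unless the leader's strategy in it is maximin. These results concern the two extreme sizes of a support, and neither is an equivalence. Moreover, non-degeneracy fails for many games with sequential moves, whatever their payoffs.

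Later work has taken two directions. The first gives general \emph{sufficient} conditions for commitment to have no value. \citet{BDL23} show that it has none if, at the optimum, the leader is indifferent among the follower's best replies. \citet{Ha25} weakens this to continuity of the leader's value function at the optimum, extending a result of \citet{Li20} on communication games. The second direction gives \emph{equivalences} in particular models, when the payoffs of both players are generic. \citet{BWN26} prove that in almost every bimatrix game the optimal commitment is insensitive to the follower's tie-breaking exactly when it is pure; see also \citet{BSV23}. \citet{KL25} prove that in almost every finite sender--receiver game commitment has no value exactly when some optimal experiment is deterministic.

In the present paper we obtain an equivalence that needs neither a particular model nor generic payoffs for the leader. Firstly, we introduce \emph{weak non-degeneracy} and show that, under it, some Nash equilibrium pays $\alpha^L$ if and only if some commitment yields $\alpha^L$ against every best reply (Theorem \ref{main}). The ``if'' part is essentially the result of \citet{BDL23}, and our contribution is the converse. Both results of \citet{LM} follow, under the weaker hypothesis.

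Secondly, we show that the hypothesis holds in every finite two-player game form, for all utilities of the leader, once the follower's utility avoids the zero set of one polynomial (Theorem \ref{forms}). For extensive games with generic payoffs, this gives a criterion in terms of pure outcomes (Theorem \ref{ext}).

Thirdly, in non-degenerate games we characterize, for every support, the equilibria that no nearby commitment improves upon. They have index $+1$, and the follower's supports in them are disjoint (Theorem \ref{structure}). So there are at most linearly many of them, although a game may have exponentially many equilibria. For a completely mixed equilibrium we find the condition that must be added to the maximin property to get an equivalence.

Finally, although the leader's best Nash equilibrium payoff is NP-hard to compute in general \citep{GZ89}, its equality with $\alpha^L$ can be tested in polynomial time in weakly non-degenerate games. Outside this class, a single surplus best reply makes the test NP-complete.

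\subsection{Outline}
Section \ref{definitions} fixes the notation and states the known results that we use. Section \ref{criterion} proves the main equivalence, and section \ref{classes} treats the classes of games to which it applies. Section \ref{nondeg} describes the individual equilibria in the non-degenerate case. Section \ref{computation} deals with computation.

\section{Definitions}\label{definitions}
Let $\Gamma=(A,B)$ be an $m\times n$ bimatrix game with rows $I$, columns $J$ and mixed strategy simplices $X$ and $Y$. The row player is the leader. The payoffs are $\alpha(x,y)=x^\top Ay$ and $\beta(x,y)=x^\top By$, and pure strategies are identified with unit vectors. We write $A_{ST}$ for the submatrix with rows $S$ and columns $T$. The symbols $\one$, $E$ and $\Id$ denote the all-ones vector, the all-ones matrix and the identity matrix. Inequalities between matrices hold entrywise.

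The value of the matrix game $A$ is $v_A$. The payoffs at a given Nash equilibrium are $\alpha^N$ and $\beta^N$, and $l$ and $h$ are the leader's lowest and highest Nash equilibrium payoffs.

For $x\in X$, let $J(x)$ be the set of pure best replies and $\BR(x)$ the set of mixed best replies. Let $X(j)=\{x\in X:j\in J(x)\}$. By continuity,
\begin{equation}\label{usc}
J(x')\subseteq J(x)\quad\text{for all $x'$ sufficiently close to $x$.}
\end{equation}
The worst and the best result of committing to $x$ are
\[\lo(x)=\min_{j\in J(x)}\alpha(x,j),\qquad \hi(x)=\max_{j\in J(x)}\alpha(x,j).\]
The game is \emph{non-degenerate for the leader} if $|J(x)|\le|\supp x|$ for all $x\in X$. It is \emph{non-degenerate} if the same also holds with the players interchanged.

\subsection{Existing results: the leader's payoffs}
\Citet{SZ10} show that the leader's subgame perfect equilibrium payoffs form the interval with endpoints
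\[\alpha^L=\sup_{x\in X}\lo(x),\qquad \alpha^H=\max_{x\in X}\hi(x).\]
Their formulas for the endpoints can be evaluated by polynomially many linear programs; for $\alpha^H$ see also \citet{CS06}. They also show that $v_A\le l\le\alpha^L$ and $h\le\alpha^H$.

\begin{definition}
A pair $(x,y)$ is \emph{optimal} if $y\in\BR(x)$ and $\alpha(x,y)=\alpha^H$. A strategy $x$ is \emph{secure} if $\lo(x)=\alpha^L$.
\end{definition}

These notions are also known as strong and weak Stackelberg equilibrium. An optimal pair always exists, whereas a secure strategy need not. When $\alpha^L=\alpha^H$, a commitment optimal strategy in the sense of \citet{LM} forms an optimal pair with the reply that it induces.

\subsection{Motivation: ties that the leader cannot break}
By slightly changing the probabilities on his support, the leader can separate two best replies, unless they give the follower the same payoff against every row of that support. Non-degeneracy excludes such ties. We only ask that they be harmless.

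\begin{definition}\label{wnd}
$\Gamma$ is \emph{weakly non-degenerate} if, for all $x\in X$ and all $y,y'\in\BR(x)$,
\[\beta(i,y)=\beta(i,y')\ \text{ for all } i\in\supp x\quad\implies\quad\alpha(x,y)=\alpha(x,y').\]
\end{definition}

The condition is similar in spirit to the transference of decision maker indifference, which \citet{MS97} use in the study of weak dominance.

\section{Nash equilibria and secure strategies}\label{criterion}

\subsection{Local properties of commitments}
The first lemma is a variant of the sufficient condition of \citet{BDL23}; compare Proposition 1 of \citet{Ha25}. We include a proof because we need it for local maxima.

\begin{lemma}\label{minimax}
In any bimatrix game, if $x$ is a local maximizer of $\lo$, then there is a Nash equilibrium $(x,y)$ with $\alpha(x,y)=\lo(x)$.
\end{lemma}
\begin{proof}
Let $T=J(x)$ and $g(x')=\min_{j\in T}\alpha(x',j)$. For $x'$ near $x$, \eqref{usc} gives $g(x')\le\lo(x')\le\lo(x)=g(x)$. Since $g$ is concave, $x$ maximizes it on $X$, so $g(x)$ is the value of the matrix game $A_{IT}$. Let $y$ be optimal for the minimizer in that game. Then $y\in\BR(x)$, and $\alpha(i,y)\le g(x)\le\alpha(x,y)$ for all $i\in I$.
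\end{proof}

The next lemma extends the inducibility argument of \citet{SZ10} to mixed replies and to weakly non-degenerate games.

\begin{lemma}\label{perturb}
Let $\Gamma$ be weakly non-degenerate and let $x\in X$ have support $S$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $y\in\BR(x)$ there are $x'$ arbitrarily close to $x$, and $\tilde y\in Y$, such that
\[\supp x'=S,\qquad y\in\BR(x'),\qquad \supp\tilde y=J(x'),\qquad B_{SJ}\tilde y=B_{SJ}y.\]
Consequently $\alpha(x',\tilde y)=\alpha(x',y)$.
\item There is a sequence $x^k\to x$ with $\lo(x^k)\to\hi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_j=(B_{ij})_{i\in S}$ and $K=\conv\{b_j:j\in J(x)\}\subseteq\R^S$. Given a non-empty face $F$ of $K$, possibly $K$ itself, choose $d\in\R^S$ such that $F$ is the set of maximizers of $b\mapsto d^\top b$ on $K$. Extend $d$ by zeros, and let $x_\epsilon$ be $x+\epsilon d$ normalized to have sum one. For small $\epsilon>0$ this is a strategy with support $S$. Since $\beta(x,j)$ is constant on $J(x)$, \eqref{usc} gives
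\[J(x_\epsilon)=J_F:=\{j\in J(x):b_j\in F\}.\]

(a) Let $F$ be the face that contains $b=\sum_jy_jb_j$ in its relative interior. Since $F$ is a face, $\supp y\subseteq J_F$. Since $b$ is relatively interior to $F=\conv\{b_j:j\in J_F\}$, it is a convex combination of these points with strictly positive weights $\tilde y_j$. Take $x'=x_\epsilon$. The last assertion is Definition \ref{wnd} applied at $x'$.

(b) By Definition \ref{wnd}, the rule $\sum_jy_jb_j\mapsto\alpha(x,y)$, for $y\in\BR(x)$, gives a well-defined affine function on $K$. Its maximum $\hi(x)$ is attained at a vertex, which we take as $F$. Then $\alpha(x,j)=\hi(x)$ for all $j\in J_F$, and so $\lo(x_\epsilon)=\min_{j\in J_F}\alpha(x_\epsilon,j)\to\hi(x)$ as $\epsilon\to0$.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{main}
Let $\Gamma$ be weakly non-degenerate. Then $\alpha^L=\alpha^H$, and the following are equivalent.
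\begin{enumerate}[label=(\roman*),noitemsep]
\item Some Nash equilibrium pays the leader $\alpha^L$.
\item There is an optimal pair $(x,y)$ such that $\alpha(i,y)$ is constant over $i\in\supp x$.
\item The leader has a secure strategy.
\end{enumerate}
If these conditions fail, then $\alpha^L>h$. Moreover, a given Nash equilibrium $(x,y)$ pays $\alpha^L$ if and only if it is a limit of Nash equilibria $(x^k,y)$ in which every $x^k$ is secure.
\end{theorem}
\begin{proof}
Lemma \ref{perturb}(b), applied at a maximizer of $\hi$, gives $\alpha^L=\alpha^H$. Hence $h\le\alpha^L$, with strict inequality if (i) fails.

An equilibrium as in (i) satisfies (ii). Suppose that $(x,y)$ satisfies (ii), and take $x'$ and $\tilde y$ from Lemma \ref{perturb}(a). Since $x'$ has the same support as $x$,
\[\sum_{j\in J(x')}\tilde y_j\,\alpha(x',j)=\alpha(x',y)=\alpha(x,y)=\alpha^H.\]
All weights on the left are positive, and $\alpha(x',j)\le\alpha^H$ for $j\in J(x')$. Therefore $\alpha(x',j)=\alpha^H$ for every $j\in J(x')$. So $x'$ is secure and (iii) holds. By Lemma \ref{minimax}, (iii) implies (i).

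If $(x,y)$ is a Nash equilibrium that pays $\alpha^L$, the secure strategy $x'$ just constructed can be taken arbitrarily close to $x$. The pair $(x',y)$ is a Nash equilibrium, because $\supp x'=\supp x$ and $y\in\BR(x')$. The converse follows by continuity of $\alpha$.
\end{proof}

Condition (ii) places no restriction on the rows outside the support. Thus, if the leader can reach his commitment value without being tempted to alter the probabilities on his support, he can reach it without any commitment. The two results of \citet{LM} take the following form.

\begin{corollary}\label{old}
Let $\Gamma$ be weakly non-degenerate.
\begin{enumerate}[label=(\alph*),noitemsep]
\item A pure strategy of the leader that belongs to an optimal pair also belongs to a Nash equilibrium that pays $\alpha^L$.
\item If $(x,y)$ is a Nash equilibrium, $y$ is completely mixed and $x$ is not maximin, then $\alpha^L>\alpha^N$.
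\end{enumerate}
\end{corollary}
\begin{proof}
(a) Such a pair satisfies (ii). The secure strategy $x'$ in the proof above has the same support, so it is the given pure strategy. Apply Lemma \ref{minimax}.

(b) Here $J(x)=J$. If $\alpha^N=\alpha^L=\alpha^H$, then $\alpha(x,j)=\alpha^H\ge v_A$ for all $j$, and $x$ is maximin.
\end{proof}

\section{Classes of weakly non-degenerate games}\label{classes}
Definition \ref{wnd} is satisfied whenever $\beta(x,y)=\beta(x,y')$ implies $\alpha(x,y)=\alpha(x,y')$. This covers zero-sum games, games with identical payoffs, and the weakly unilaterally competitive games considered by \citet{LM}. We turn to classes that impose no such relation between the players' preferences.

\subsection{Games that are non-degenerate for the leader}
The following fact is standard.

\begin{lemma}\label{indep}
Let $\Gamma$ be non-degenerate for the leader, with $B>0$. If $S=\supp x$ and $T=J(x)$, then the columns of $B_{ST}$ are linearly independent.
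\end{lemma}
\begin{proof}
Consider the polytope $\{\xi\in\R^m:\xi\ge0,\ \xi^\top B\le\one^\top\}$. At its point $x/\max_j\beta(x,j)$, the tight constraints are those of the rows outside $S$ and of the columns in $T$. Choose a vertex at which all of them are tight. This vertex is non-zero, so by non-degeneracy at most $m$ constraints are tight there. They have rank $m$, and hence are independent. In particular, the unit vectors of the rows outside $S$ and the columns of $B_{IT}$ are jointly independent, which is the claim.
\end{proof}

If the hypothesis of Theorem \ref{main} is to be placed on $B$ alone, then non-degeneracy for the leader is exactly what is needed.

\begin{proposition}\label{converse}
For a matrix $B$, the following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $|J(x)|\le|\supp x|$ for all $x\in X$.
\item For every $A$, the game $(A,B)$ is weakly non-degenerate.
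\item For every $A$ we have $h\le\alpha^L$, with equality only if a secure strategy exists.
\end{enumerate}
\end{proposition}
\begin{proof}
Adding a constant, we may assume $B>0$. Under (i), Lemma \ref{indep} shows that the premise of Definition \ref{wnd} forces $y=y'$, so (ii) holds. By Theorem \ref{main}, (ii) implies (iii).

Suppose that (i) fails at a strategy $x$ with support $S$. The vectors $(B_{ij})_{i\in S}$, $j\in J(x)$, lie in an affine hyperplane of $\R^S$, and there are more than $|S|$ of them. They are therefore affinely dependent, so there are $y,y'\in\BR(x)$ with disjoint supports and $B_{SJ}y=B_{SJ}y'$. Define
\[A_{ij}=\begin{cases}\beta(i,y')-\beta(i,j), & j\in\supp y,\ i\in S,\\ \beta(i,y')-\beta(i,j)-c, & j\in\supp y,\ i\notin S,\\ -1, & j\notin\supp y.\end{cases}\]
For large $c>0$, the pair $(x,y)$ is a Nash equilibrium with leader payoff $0$. Now take any $x'\in X$. If $J(x')\not\subseteq\supp y$, then $\lo(x')\le-1$. Otherwise $y'\notin\BR(x')$, and $\alpha(x',j)\le\beta(x',y')-\beta(x',j)<0$ for $j\in J(x')$. Thus $\lo(x')<0\le h$ for all $x'$, which contradicts (iii).
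\end{proof}

\subsection{Game forms}
A \emph{game form} consists of a finite set $Z$ of consequences and a probability distribution $\mu(i,j)$ on $Z$ for each $(i,j)\in I\times J$. We extend $\mu$ bilinearly and call $\mu(x,y)$ the \emph{outcome} of $(x,y)$. Utilities $u,v\in\R^Z$ define the game $\Gamma(u,v)$ with $A_{ij}=u^\top\mu(i,j)$ and $B_{ij}=v^\top\mu(i,j)$. Finite two-player extensive games, Bayesian games and sender--receiver games all arise in this way. The game $\Gamma(u,v)$ may be degenerate for all utilities. This happens, for instance, when a pure strategy of the leader avoids an information set at which the follower has a choice.

\begin{theorem}\label{forms}
For every game form there is a non-zero polynomial $p$ on $\R^Z$ with the following property. If $p(v)\ne0$, then for all $x\in X$ and $y,y'\in\BR(x)$,
\begin{equation}\label{sameoutcome}
\beta(i,y)=\beta(i,y')\ \text{ for all } i\in\supp x\quad\implies\quad\mu(x,y)=\mu(x,y').
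\end{equation}
In particular, $\Gamma(u,v)$ is then weakly non-degenerate for every $u\in\R^Z$.
\end{theorem}

The proof uses a classical argument on linear spaces of matrices of bounded rank, which goes back to \citet{Fl62}. Genericity within a space of payoff matrices was studied by \citet{MC10}, for the finiteness of the set of equilibrium payoffs.

\begin{proof}
For each non-empty $S\subseteq I$ and each $T\subseteq J$ with $|T|\ge2$, fix $t\in T$. Let $M_{ST}(v)$ be the matrix with entries
\[v^\top\bigl(\mu(i,j)-\mu(i,t)\bigr),\qquad i\in S,\quad j\in T\setminus\{t\}.\]
It depends linearly on $v$. Let $r=r_{ST}$ be its largest rank over all $v$. If $r>0$, choose an $r\times r$ minor that is not identically zero. Let $p$ be the product of all chosen minors, the empty product being $1$.

Let $p(v)\ne0$, and let $x,y,y'$ satisfy the premise of \eqref{sameoutcome}. Put $S=\supp x$ and $T=J(x)$. We may assume $|T|\ge2$, since otherwise $y=y'$. Let $w$ be the restriction of $y-y'$ to $T\setminus\{t\}$. Fix any $u\in\R^Z$ and write $M=M_{ST}(v)$ and $N=M_{ST}(u)$. Then
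\[x_S^\top M=0,\qquad Mw=0,\qquad x_S^\top Nw=u^\top\bigl(\mu(x,y)-\mu(x,y')\bigr).\]
The first equation holds because all columns in $T$ are best replies. The other two use the fact that the entries of $y-y'$ sum to zero.

It suffices to show that $x_S^\top Nw=0$, since $u$ is arbitrary. This is clear if $r=0$. Otherwise let $R$ and $C$ be the matrices that select the rows and columns of the chosen minor, so that $RMC$ is invertible. For every $\epsilon$, the matrix $M+\epsilon N=M_{ST}(v+\epsilon u)$ has rank at most $r$. Hence the following determinant of order $r+1$ vanishes:
\begin{align*}
\det\left[\begin{pmatrix}R\\ x_S^\top\end{pmatrix}(M+\epsilon N)\begin{pmatrix}C&w\end{pmatrix}\right]
&=\det\begin{pmatrix}RMC+\epsilon RNC&\epsilon RNw\\ \epsilon x_S^\top NC&\epsilon x_S^\top Nw\end{pmatrix}\\
&=\epsilon\det(RMC)\,x_S^\top Nw+O(\epsilon^2).
\end{align*}
Therefore $x_S^\top Nw=0$.
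\end{proof}

Thus Theorem \ref{main} holds in every game form when the follower's utility is generic. This includes the equality $\alpha^L=\alpha^H$, which was known for generic bimatrix games \citep{SZ10} and for generic finite persuasion problems \citep{LRS24}. No generic finiteness of equilibrium outcomes is needed, and that property can indeed fail in two-player game forms \citep{KLM08}.

\subsection{Extensive games}
Consider a finite two-player extensive form, with chance moves and imperfect information allowed. Let $Z$ be its set of terminal nodes. The leader commits to a mixture of his pure strategies before play starts. Let $c(z)$ be the product of the chance probabilities on the path to $z$, and let $I_z$ and $J_z$ be the sets of pure strategies consistent with that path. Then
\begin{equation}\label{product}
\mu(i,j)(z)=\begin{cases}c(z),& i\in I_z\text{ and }j\in J_z,\\0,&\text{otherwise.}\end{cases}
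\end{equation}
An outcome is \emph{pure} if it equals some $\mu(i,j)$. A strategy pair with a pure outcome may still randomize off the path of play.

\begin{theorem}\label{ext}
Fix a finite two-player extensive form and a utility $v$ with $p(v)\neq0$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $u$, if an optimal pair has a pure outcome, then this is also the outcome of a Nash equilibrium.
\item For every $u$ outside finitely many hyperplanes, which depend on $v$, all optimal pairs have the same outcome $\mu^*$, and every Nash equilibrium whose outcome is not pure pays less than $\alpha^L$. Hence $\alpha^L>h$ if and only if $\mu^*$ is not pure.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $(x,y)$ be optimal with pure outcome $\nu$. Any outcome supported in $\supp\nu$ equals $\nu$, since it is bounded there by $c(z)=\nu(z)$ and both have total mass one. Hence $\mu(i,y)=\nu$ for all $i\in\supp x$, and condition (ii) of Theorem \ref{main} holds. Take $x'$ and $\tilde y$ as in the proof of that theorem, so that $x'$ is secure. By \eqref{sameoutcome}, $\mu(x',\tilde y)=\mu(x',y)=\nu$. Since $\supp\tilde y=J(x')$, the same observation on supports gives $\mu(x',j)=\nu$ for all $j\in J(x')$. So the equilibrium that Lemma \ref{minimax} provides for $x'$ has outcome $\nu$.

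(b) Let $V$ be the finite set of outcomes $\mu(x,j)$ with $j\in J$ and $x$ a vertex of $X(j)$. Excluding finitely many hyperplanes, assume that $\nu\mapsto u^\top\nu$ is injective on the union of $V$ and the set of pure outcomes. Every $\mu(x,y)$ with $y\in\BR(x)$ lies in $\conv V$. On this polytope the leader's utility has a unique maximizer $\mu^*$, with value $\alpha^H=\alpha^L$. So all optimal pairs have outcome $\mu^*$.

Let $(x,y)$ be a Nash equilibrium that pays $\alpha^L$. For each $j\in\supp y$ the pair $(x,j)$ is optimal, so $\mu(x,j)=\mu^*$. Take $i\in\supp x$ and $j,k\in\supp y$. If $\mu(i,j)(z)>0$, then $i\in I_z$ and $\mu(x,k)(z)=\mu(x,j)(z)>0$, so $k\in J_z$. By \eqref{product} and symmetry, $\mu(i,j)=\mu(i,k)$. Thus $\mu(i,y)$ is pure for each $i\in\supp x$. In equilibrium these outcomes all give the leader the same payoff, so by injectivity they coincide. Hence $\mu(x,y)=\mu^*$ is pure. The last assertion follows from this and (a).
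\end{proof}

Part (b) is a counterpart, for extensive games, of the result of \citet{KL25} on sender--receiver games. Unlike Theorem \ref{main}, it does not hold for all game forms.

\begin{example}
Take the game form of matching pennies, with the two consequences ``match'' and ``mismatch''. On the open set of utilities for which the players rank these in opposite orders, the uniform strategy is secure and the unique Nash equilibrium pays $\alpha^L$. Its outcome is not pure.
\end{example}

\section{Non-degenerate bimatrix games}\label{nondeg}
In this section $\Gamma$ is non-degenerate. Adding constants, we assume $A,B>0$. Let $(x,y)$ be a Nash equilibrium with supports $S$ and $T$. Non-degeneracy implies that $|S|=|T|$ and that $S$ and $T$ are exactly the sets of pure best replies. By Lemma \ref{indep}, applied to each player, $A_{ST}$ and $B_{ST}$ are invertible. We put
\[G=B_{ST}^{-1}\bigl(A_{ST}-\alpha^NE\bigr),\qquad \alpha_j=\max_{x'\in X(j)}\alpha(x',j)\quad\text{for }X(j)\neq\emptyset.\]

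\begin{definition}
The equilibrium $(x,y)$ is \emph{locally optimal} if $\lo(x')\le\alpha^N$ for all $x'$ near $x$.
\end{definition}

Every equilibrium that pays $\alpha^L$ is locally optimal. If an equilibrium is not locally optimal, the leader can guarantee more than $\alpha^N$ with commitments arbitrarily close to $x$.

\subsection{Locally optimal equilibria}
The criterion below says in particular that $G^\top$ is the generator of a Markov chain. Reading the multipliers of incentive constraints in this way is an idea from the theory of correlated equilibrium; see \citet{HS89} and \citet{My97}.

\begin{proposition}\label{generator}
In a non-degenerate game, the following are equivalent for a Nash equilibrium $(x,y)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $(x,y)$ is locally optimal.
\item $G$ has zero column sums and non-negative off-diagonal entries, and $A_{IT}-\alpha^NE\le B_{IT}G$.
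\item $\alpha(x,j)=\alpha_j=\alpha^N$ for all $j\in T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (i). By Lemma \ref{perturb}(b), $\hi\le\alpha^N$ on a neighbourhood of $x$. Since $\alpha^N$ is an average of the numbers $\alpha(x,j)$, $j\in T$, with positive weights, they all equal $\alpha^N$. Fix $j\in T$ and consider the linear program
\[\max\{\alpha(x',j):x'\in X,\ \beta(x',j)\ge\beta(x',k)\text{ for all }k\in T\}.\]
By \eqref{usc}, its feasible points near $x$ lie in $X(j)$. So $x$ is a local, and hence a global, optimum. Duality gives numbers $g_{kj}\ge0$, $k\in T\setminus\{j\}$, with
\begin{equation}\label{dual}
A_{ij}-\alpha^N\le\sum_{k\in T\setminus\{j\}}g_{kj}(B_{ik}-B_{ij})\qquad\text{for all }i\in I.
\end{equation}
Both sides average to zero under $x$, so equality holds for $i\in S$. Put $g_{jj}=-\sum_{k\ne j}g_{kj}$. The equalities say that the matrix $(g_{kj})$ is $G$, and (ii) follows.

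Assume (ii). Then \eqref{dual} holds with $g_{kj}=G_{kj}$. Averaging it under any $x'\in X(j)$ gives $\alpha_j\le\alpha^N$. Since $\alpha(x,j)\le\alpha_j$ and $\sum_jy_j\alpha(x,j)=\alpha^N$, we obtain (iii). Finally, (iii) implies (i) by \eqref{usc}.
\end{proof}

The \emph{index} of $(x,y)$ is $(-1)^{|T|+1}\sign(\det A_{ST}\det B_{ST})$. With this sign convention, the indices of the finitely many equilibria of a non-degenerate game sum to $1$ \citep{Sh74}.

\begin{theorem}\label{structure}
Let $\Gamma$ be a non-degenerate $m\times n$ game and $(x,y)$ a locally optimal equilibrium, with $T=\supp y$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $xy^\top$ is the only correlated equilibrium of the game $(A_{IT},B_{IT})$.
\item $(x,y)$ has index $+1$.
\item No other locally optimal equilibrium uses a column in $T$.
\end{enumerate}
Consequently $\Gamma$ has at most $\min\{n,\lfloor(m+n)/2\rfloor\}$ locally optimal equilibria.
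\end{theorem}
\begin{proof}
(a) Let $(\pi_{ij})$ be a correlated equilibrium of the restricted game. By \eqref{dual} and the follower's incentive constraints,
\[\sum_{i,j}\pi_{ij}(A_{ij}-\alpha^N)\le\sum_j\sum_{k\ne j}G_{kj}\sum_i\pi_{ij}(B_{ik}-B_{ij})\le0.\]
Let $\xi$ be the row marginal of $\pi$. For $\xi_i>0$, let $y^i$ be the conditional distribution on $T$ given $i$. Row $i$ is a best reply to $y^i$, so $\alpha(i,y^i)\ge\alpha(x,y^i)=\alpha^N$. The displayed inequality forces equality for each such $i$. Then $x$ is also a best reply to $y^i$, whence $A_{ST}y^i=\alpha^N\one$ and $y^i=y$. So $\pi=\xi y^\top$ and $\supp\xi\subseteq S$. The follower's constraints now make $\xi_S^\top B_{ST}$ a constant vector, and invertibility gives $\xi=x$.

(b) Let $H=B_{ST}^{-1}A_{ST}$ and $W=\{w\in\R^T:\one^\top w=0\}$. The matrices $H$ and $G$ agree on $W$ and map it into itself. From $x_S^\top B_{ST}=\beta^N\one^\top$ and $x_S^\top A_{ST}=\alpha^N\one^\top$ we get $\one^\top H=(\alpha^N/\beta^N)\one^\top$. Hence
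\[0\ne\det H=\frac{\alpha^N}{\beta^N}\det(G|_W).\]
By Gershgorin's theorem, applied to columns, $G$ has no positive real eigenvalue. So the real eigenvalues of $G|_W$ are negative, and the others occur in conjugate pairs. Therefore $\sign\det H=(-1)^{|T|-1}$, and the index is $+1$.

(c) Let $(x',y')$ be locally optimal, with $T'=\supp y'$ and $T\cap T'\ne\emptyset$. The midpoint $x''$ of $x$ and $x'$ satisfies $J(x'')=T\cap T'$. By Proposition \ref{generator}(iii), applied to both equilibria, $\alpha(x'',j)=\alpha_j=\alpha^N$ for all $j\in T\cap T'$. By \eqref{usc}, $x''$ is then a local maximizer of $\lo$. Lemma \ref{minimax} gives an equilibrium $(x'',y'')$ with $\supp y''\subseteq T$, and (a) yields $x''=x$. So $x'=x$ and $T'=J(x)=T$, and (a) gives $y'=y$.

For the bound, let $q$ be the number of pure locally optimal equilibria. They use distinct rows and distinct columns, so $q\le\min\{m,n\}$. Every other locally optimal equilibrium uses at least two columns. By (c), the total is at most $q+\lfloor(n-q)/2\rfloor=\lfloor(n+q)/2\rfloor$.
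\end{proof}

For all $m\ge2$ and $n\ge1$ the bound is attained, even by equilibria that pay $\alpha^L$.

\begin{example}
Let $2\le m\le n$ and $r=n-m+2$. We first construct a $2\times r$ game. Identify the strategy that puts weight $s/r$ on the second row with $s\in[0,r]$. For $j=0,\dots,r-1$, let
\[\beta(s,j)=2js-j(j+1),\qquad\alpha(s,j)=\begin{cases}j-s,&j\text{ even},\\ s-j-1,&j\text{ odd}.\end{cases}\]
Then $X(j)=[j,j+1]$ and the game is non-degenerate. Both $\lo(s)$ and $\hi(s)$ equal minus the distance from $s$ to the nearest even integer. By Lemma \ref{minimax}, each of the $\lfloor r/2\rfloor+1$ even integers in $[0,r]$ belongs to an equilibrium that pays $\alpha^L=0$.

Add a constant $c$ that makes all entries of both matrices positive. Form a block diagonal game from this game and $m-2$ blocks of size $1\times1$ with payoffs $(c,c)$, placing zeros outside the blocks. A pure best reply to a strategy lies in a block which that strategy uses, and is a best reply within the block. So the game is non-degenerate and $\alpha^L=c$. Equilibria of the blocks remain equilibria, and $\lfloor r/2\rfloor+m-1=\lfloor(m+n)/2\rfloor$ of them pay $c$.

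If $m>n$, start from $A=B=\Id$ of order $n$. Add $m-n$ rows that pay the leader $-1$ and repeat the first row of $B$. This game is non-degenerate and has $n$ pure equilibria that pay $\alpha^L=1$.
\end{example}

\subsection{Completely mixed equilibria and uniqueness}
We can now turn the second result of \citet{LM} into an equivalence. We also get a necessary condition for the equality $v_A=\alpha^L$, about which they ask.

\begin{corollary}\label{mixed}
Let $\Gamma$ be non-degenerate, with $A,B>0$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item A completely mixed equilibrium $(x,y)$ pays $\alpha^L$ if and only if $x$ is maximin and all off-diagonal entries of $B^{-1}(A-\alpha^NE)$ are non-negative. In that case it is the only correlated equilibrium of $\Gamma$.
\item If $\Gamma$ has $2k+1$ Nash equilibria, at least $k$ of them pay less than $\alpha^L$. In particular, if $l=\alpha^L$, as happens when $v_A=\alpha^L$, then the Nash equilibrium is unique.
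\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $S=I$ and $T=J$. So condition (iii) of Proposition \ref{generator} is equivalent to $\alpha^N=\alpha^L$, and the matrix inequality in (ii) is an identity. Since $\beta^N\one^\top G=x^\top A-\alpha^N\one^\top$, the column sums of $G$ vanish exactly when $x^\top A=\alpha^N\one^\top$. As $Ay=\alpha^N\one$, this equation implies that $x$ is maximin. Conversely, let $x$ be maximin. A minimax strategy $y^*$ of $A$ then satisfies $Ay^*=v_A\one$, so $y^*=y$ by invertibility. Complementary slackness gives $x^\top A=v_A\one^\top=\alpha^N\one^\top$. Uniqueness is Theorem \ref{structure}(a).

(b) Exactly $k$ equilibria have index $-1$, and by Theorem \ref{structure}(b) they are not locally optimal.
\end{proof}

\begin{example}
For $t\ne\frac12$, the game
\[A=\begin{pmatrix}-1&t&1-t\\1-t&-1&t\\t&1-t&-1\end{pmatrix}\qquad B=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}\]
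is non-degenerate. The uniform strategies form an equilibrium with $\alpha^N=v_A=0$. The leader's strategy is maximin for every $t$, so Corollary \ref{old}(b) never applies. Adding a constant to $A$ does not change $G$, and $BA=A$ gives $G=A$. Hence commitment is strictly better than this equilibrium exactly when $t\notin[0,1]$.
\end{example}

\section{Deciding whether commitment is strictly better}\label{computation}
In this section payoffs are rational and the game is given by its two matrices.

\begin{theorem}\label{algorithm}
There is a polynomial time algorithm which, given a weakly non-degenerate game, either finds a Nash equilibrium that pays $\alpha^L$ or correctly reports that $\alpha^L>h$.
\end{theorem}
\begin{proof}
Compute $\alpha^L=\alpha^H$. By Theorem \ref{main} it suffices to search for a secure strategy, since the linear program in the proof of Lemma \ref{minimax} completes it to an equilibrium. For $T\subseteq J$ define the polytope
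\[P(T)=\{x\in X: x\in X(k)\text{ and }\alpha(x,k)\ge\alpha^L\text{ for all }k\in T\}.\]
For each $j\in J$, start with $T=\{j\}$ and repeat the following step. If $P(T)$ is empty, abandon $j$. Otherwise maximize $\beta(x,j)-\beta(x,k)$ over $P(T)$ for each $k\notin T$. If one of these maxima is zero, add the corresponding $k$ to $T$. If all are positive, return the average of the maximizers, or any point of $P(T)$ if $T=J$.

All these differences are non-negative on $P(T)$. So a returned point $x$ has $J(x)=T$, and it is secure. Conversely, let $x^*$ be secure and consider the run that starts from some $j\in J(x^*)$. As long as $T\subseteq J(x^*)$, we have $x^*\in P(T)$. A column that is added ties with $j$ throughout $P(T)$, so it also lies in $J(x^*)$. Hence this run is never abandoned, and it returns a point after at most $n$ steps. In total $O(n^3)$ linear programs of polynomial size are solved.
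\end{proof}

Part (a) below shows how little degeneracy is needed to make the problem hard. Part (b) concerns the question, raised by \citet{LM}, of characterizing the games with $h\le\alpha^L$. Theorem \ref{main} gives a sufficient condition, but no exact condition can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$. Both reductions follow the method of \citet{GZ89} of encoding cliques as equilibrium supports.

\begin{proposition}\label{hard}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item Deciding whether some Nash equilibrium pays $\alpha^L$ is NP-complete, even for games with $\alpha^L=\alpha^H$ and $|J(x)|\le|\supp x|+1$ for all $x\in X$.
\item Deciding whether $h\le\alpha^L$ in a bimatrix game is coNP-complete.
\end{enumerate}
\end{proposition}
\begin{proof}
For membership, compute $\alpha^L$, guess the supports of an equilibrium and solve a linear program. For hardness, let $M$ be the adjacency matrix of a graph and let $k\ge2$. Deciding whether the graph has a clique of size $k$ is NP-hard even when it has no larger clique, by the reduction from satisfiability of \citet{Ka72}. We may assume that some vertex has at least $k-1$ neighbours.

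(a) Let $A=(M\ \ 0)$ and $B=(k\,\Id\ \ \one)$, with one row and one column for each vertex, and one extra column. A vertex column $j$ can be a best reply only if $x_j\ge1/k$. So $|J(x)|\le|\supp x|+1$, and such a best reply satisfies
\begin{equation}\label{clique}
\alpha(x,j)\le1-x_j\le1-\tfrac1k.
\end{equation}
Put weight $1/k+\epsilon$ on a vertex and spread the rest evenly over $k-1$ of its neighbours. That vertex is then the unique best reply, and the leader gets $1-1/k-\epsilon$. Hence $\alpha^L=\alpha^H=1-1/k$.

If both players randomize uniformly on a $k$-clique, the leader gets $1-1/k$. This is an equilibrium, since no vertex is adjacent to the whole clique. Conversely, let an equilibrium $(x,y)$ with supports $S,T$ pay $1-1/k$. Each $j\in T$ is then a vertex for which \eqref{clique} holds with equality. So $x_j=1/k$, and $j$ is adjacent to all other elements of $S$. A row in $S\setminus T$ would earn $1$ against $y$. Hence $S=T$, and this set is a $k$-clique.

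(b) Let $A=(\Id\ \ 0\ \ 0)$ and $B=(M+\Id\ \ \ k\,\Id\ \ \ \one)$. A column of the first block gives the follower at most $1$, so whenever it is a best reply, the last column is one too. Hence $\lo\equiv0$ and $\alpha^L=0$. Uniform play on a $k$-clique, with the follower using the first block, is an equilibrium that pays the leader $1/k$.

Conversely, let $(x,y)$ be an equilibrium with positive leader payoff. For each $i\in\supp x$, column $i$ of the first block is played, so it gives the follower exactly $1$. Hence $\supp x$ is a clique. The second block forces $x_i\le1/k$ for all $i$, so this clique has at least $k$ vertices. Thus $h>\alpha^L$ if and only if the graph has a $k$-clique.
\end{proof}

\end{document}
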